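# Convexity of a(ξ)·ξ and solvability of the Fenchel gap approximation in the control of quasilinear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which operators $-\operatorname{div}a(x,\nabla y)$ the Fenchel gap approximation of an obstacle control problem has a solution with square integrable reaction. We treat smooth nondegenerate operators of $p$-growth, $p\ge2$, smooth obstacles $\psi$, and convex state costs continuous on $L^2$. Uniform convexity of $\xi\mapsto a(x,\xi)\cdot(\xi-\nabla\psi(x))$ is sufficient in every dimension $N$, and gives $H^2$ bounds independent of the penalty parameter. Suppose that $a=a(\xi)$, $\psi=0$, that this convexity holds for large $|\xi|$, and that $N\le2$ or $a$ is isotropic. Then the condition is also necessary for solvability on all domains with all data. Two examples show that the abstract existence theorem in the 1992 report of Barbu, Neittaanmäki and Niemistö can fail for all values of the parameter at once.

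**Key words.** Optimal control, obstacle problem, Fenchel gap, quasilinear operators, regularity.

## 1. Introduction

Let $\Omega\subset\mathbf R^N$ be a bounded domain with smooth boundary, $p\ge2$, $H=L^2(\Omega)$ and $W=W_0^{1,p}(\Omega)$. The control problem to be approximated is
$$\min\{g(y)+h(u);\ y\in K,\ (Ay-Bu-f,z-y)\ge0\ \ \forall z\in K\},\tag{1.1}$$
where $Ay=-\operatorname{div}a(x,\nabla y)$ and $K=\{z\in W;\ z\ge\psi\}$. With $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and positive constants $c_0,C_0,R$, the hypotheses are these.

(i) $a\in C^\infty(\overline\Omega\times\mathbf R^N;\mathbf R^N)$ satisfies
$$D_\xi a\,\eta\cdot\eta\ge c_0\langle\xi\rangle^{p-2}|\eta|^2,\qquad |D_x^iD_\xi^ja|\le C_0\langle\xi\rangle^{p-1-j}\quad(i\le1,\ j\le2).$$

(ii) $\psi\in C^\infty(\overline\Omega)$ and $\psi\le0$ on $\partial\Omega$. The function
$$e(x,\xi)=a(x,\xi)\cdot(\xi-\nabla\psi(x))$$
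satisfies $D^2_\xi e\ge c_0\langle\xi\rangle^{p-2}I$ for $|\xi|\ge R$.

(iii) $g:H\to\mathbf R$ is convex, continuous and bounded below. The function $h:U\to\,]-\infty,+\infty]$ is proper, convex, lower semicontinuous and coercive.

(iv) $U$ is a Hilbert space, $B\in L(U,H)$ and $f\in H$.

We write $\|\cdot\|$ for the norm of $H$, and $(\cdot,\cdot)$ for both its scalar product and the pairing of $W'$ with $W$. By (i), $(Ay-Az,y-z)\ge c\|y-z\|_W^p$, so $A^{-1}:W'\to W$ is continuous.

Barbu, Neittaanmäki and Niemistö [3], building on [4], replace a state equation $Ay+\partial\varphi(y)\ni Bu+f$ by a penalty on the gap in Fenchel's inequality:
$$\min\Big\{g(y)+h(u)+\frac1\varepsilon\big(\varphi(y)+\varphi^*(v)-(y,v)\big);\ Ay+v=Bu+f,\ v\in H\Big\}.\tag{1.2}$$
For the obstacle problem, with the reaction $\lambda=-v$, this reads
$$\min\Big\{g(y)+h(u)+\frac1\varepsilon\int_\Omega\lambda(y-\psi);\ Ay=Bu+f+\lambda,\ y\in K,\ 0\le\lambda\in H\Big\}.\tag{1.3}$$

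Theorem 1 of [3] asserts that (1.2) is solvable if $A$ is maximal monotone with compact inverse and $\varphi((I+tA)^{-1}y)\le\varphi(y)+Ct$. A resolvent condition of this type gives a square integrable reaction in the variational inequality itself [7]. However, when the gap is positive, the argument in [3] yields only $(v,A_ty)\ge-C/t$ for the Yosida approximation $A_t$, and one cannot let $t\to0$. Later work on related relaxations, for linear or semilinear operators, imposes a bound on $\|\lambda\|$ [5], [15], adds a multiple of $\|\lambda\|^2$ to the cost [11], or admits $\lambda\in H^{-1}$ [12].

Our question is which nonlinear operators keep the reaction in $H$ once the gap is penalized. The answer depends on a property that plays no role in (1.1):

**(C)** $D_\xi^2e(x,\xi)$ is positive definite for all $(x,\xi)\in\overline\Omega\times\mathbf R^N$.

This is automatic for linear operators, but it does not follow from monotonicity. Under (i)–(iv) we prove that (C) is sufficient (Section 2). We prove that it is necessary when $a=a(\xi)$, $\psi=0$, and either $N\le2$ or $a$ is isotropic (Section 3). Section 4 treats the nonlinear string of [3] and gives two counterexamples to the abstract assertion.

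We shall also use the problem with reactions in $W'$. For $y\in K$ and $\lambda\in W'$, let $G(y,\lambda)=\sup_{z\in K}(\lambda,y-z)$, and consider
$$\min\{g(y)+h(u)+\varepsilon^{-1}G(y,\lambda);\ Ay=Bu+f+\lambda,\ y\in K,\ \lambda\in W'\}.\tag{1.4}$$
The function $G$ is nonnegative and strongly lower semicontinuous. It is finite only if $\lambda\ge0$, and it vanishes exactly when the variational inequality holds. If $0\le\lambda\in H$, the choice $z=\max(\psi,-k\operatorname{dist}(\cdot,\partial\Omega))$ with $k\to\infty$ gives $G(y,\lambda)=\int\lambda(y-\psi)$. Thus (1.3) is a restriction of (1.4).

## 2. Existence and convergence of the approximating problem

**Theorem 1.** *Assume (i)–(iv) and (C). For every $\varepsilon>0$, problems (1.3) and (1.4) have the same nonempty set of solutions. Given $\varepsilon_0>0$, all solutions with $\varepsilon\le\varepsilon_0$ satisfy*
$$\|\langle\nabla y_\varepsilon\rangle^{p-2}D^2y_\varepsilon\|+\|\lambda_\varepsilon\|+\|u_\varepsilon\|_U\le C,\tag{2.1}$$
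*with $C$ independent of $\varepsilon$. The pairs $(y_\varepsilon,u_\varepsilon)$ are relatively compact for the strong topology of $W$ and the weak topology of $U$. As $\varepsilon\to0$, every limit point solves (1.1), and $g(y_\varepsilon)+h(u_\varepsilon)\to\inf(1.1)$.*

The idea is to vary the reaction along the resolvent of the linearized operator. This bounds the scalar product of $Ay$ with a second operator,
$$Ey=-\operatorname{div}b(x,\nabla y),\qquad b=\nabla_\xi e=a+(D_\xi a)^T(\xi-\nabla\psi).$$
By (i), (ii) and (C),
$$|b|+|D_xb|\le C\langle\xi\rangle^{p-1},\qquad c\langle\xi\rangle^{p-2}I\le D_\xi b\le C\langle\xi\rangle^{p-2}I.$$
Put
$$\mathcal D(y)=\|\langle\nabla y\rangle^{p-2}D^2y\|,\qquad \mathcal M(y)=\int_\Omega\langle\nabla y\rangle^{p-1}.$$

The first lemma is a quasilinear form of the acute angle inequality of Ladyzhenskaya and Sobolevskii, which was applied to Bellman equations in [6]. Related estimates are given in [1] for one anisotropic field and in [10] for two isotropic fields.

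**Lemma 1.** *Assume (i), (ii) and (C), and let $q>\max(N,2)$. For $y\in W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)$,*
$$\|Ay\|+\|Ey\|\le C(\mathcal D(y)+\mathcal M(y)),\qquad \mathcal D(y)^2\le C(Ay,Ey)+C\mathcal M(y)^2,$$
*where $C$ depends only on $\Omega,a,\psi$.*

**Proof.** By density we may take $y\in C^\infty(\overline\Omega)$ with $y=0$ on $\partial\Omega$. Set $V=a(x,\nabla y)$, $Z=b(x,\nabla y)$, $X=D^2y$ and $\omega=\langle\nabla y\rangle^{p-1}$. Since $\|\nabla\omega\|\le C\mathcal D(y)$, compactness of the embedding and of the trace gives, for each $\delta>0$,
$$\int_\Omega\omega^2+\int_{\partial\Omega}\omega^2\le\delta\,\mathcal D(y)^2+C_\delta\,\mathcal M(y)^2.\tag{2.2}$$
We have $DV=(D_\xi a)X+O(\omega)$ and $DZ=(D_\xi b)X+O(\omega)$, and the first assertion follows.

The matrix $X(D_\xi b)X$ is symmetric and nonnegative, so only the symmetric part of $D_\xi a$ enters $\operatorname{tr}((D_\xi a)X(D_\xi b)X)$. Hence
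$$\operatorname{tr}(DV\,DZ)\ge c\langle\nabla y\rangle^{2p-4}|X|^2-C\omega^2.\tag{2.3}$$
Let $\nu$ be the outer normal and $T_{ij}=\nu_i\partial_j-\nu_j\partial_i$. These fields are tangential, and $\int_{\partial\Omega}T_{ij}\theta=0$ for smooth $\theta$. The divergence theorem gives
$$(Ay,Ey)=\int_\Omega\operatorname{tr}(DV\,DZ)+\sum_{i,j}\int_{\partial\Omega}Z_i\,T_{ij}V_j.\tag{2.4}$$

Fix $i,j$, write $T=T_{ij}$, and define
$$\Theta(x,\xi)=\int_0^1(b_i\nabla_\xi a_j)(x,t\xi)\cdot\xi\,dt.$$
Differentiation shows that $b_i\nabla_\xi a_j=\nabla_\xi\Theta+\Gamma$, where
$$\Gamma(x,\xi)=\int_0^1t\,\big[(\xi\cdot\nabla_\xi b_i)\nabla_\xi a_j-(\xi\cdot\nabla_\xi a_j)\nabla_\xi b_i\big]\,dt$$
and the derivatives are evaluated at $(x,t\xi)$. Thus
$$\Gamma\cdot\xi=0,\qquad \Gamma(x,0)=0,\qquad |\Gamma|\le C\langle\xi\rangle^{2p-3},\qquad |D_x\Theta|\le C\langle\xi\rangle^{2p-2}.$$
On $\partial\Omega$ we have $\nabla y=s\nu$ with $s$ scalar, so $T\nabla y=(Ts)\nu+sT\nu$. The first of these terms is orthogonal to $\Gamma(x,\nabla y)$. Consequently
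$$Z_i\,TV_j=T[\Theta(x,\nabla y)]+O(\omega^2).$$
The boundary sum in (2.4) is therefore at least $-C\int_{\partial\Omega}\omega^2$. Now use (2.3) and (2.2). ∎

We next fix a load $F\in H$. Choose bounded functions $F_n\to F$ in $H$, with $F_n=F$ if $F$ is bounded. Let $\beta$ be smooth and nonincreasing, equal to $1$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$. For $0\le\sigma\in L^\infty(\Omega)$, let $y=S_n\sigma\in W$ be the solution of the monotone equation
$$Ay=F_n+\sigma+\mu,\qquad\mu=\theta_n\,\beta(n(y-\psi)),\qquad\theta_n=\max(A\psi-F_n,0).\tag{2.5}$$
This is a bounded penalization in the manner of Lewy and Stampacchia [13]. Testing with $(\psi-y)^+$ gives $y\in K$. Moreover,
$$0\le\mu\le\theta_n,\qquad 0\le\int_\Omega\mu(y-\psi)\le C/n.\tag{2.6}$$

**Lemma 2.** *Let $\hat y\in K$, $\hat\lambda=A\hat y-F$ and $G(\hat y,\hat\lambda)<\infty$. There are $\sigma_n$ with $0\le\sigma_n\le n$ such that $y_n=S_n\sigma_n\to\hat y$ in $W$ and $\int\sigma_n(y_n-\psi)\to G(\hat y,\hat\lambda)$.*

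**Proof.** Define a convex function on $W'$ by $\chi(\sigma)=-\int\sigma\psi$ if $0\le\sigma\in L^\infty$, and $\chi=+\infty$ otherwise. Its conjugate at $-z$ is $\sup_\sigma\int\sigma(\psi-z)$, which is the indicator function of $K$. By the Fenchel–Moreau theorem, the lower semicontinuous envelope of $\chi$ is $\lambda\mapsto\sup_{z\in K}(\lambda,-z)$.

Hence there are bounded $\sigma_n\ge0$ with $\sigma_n\to\hat\lambda$ in $W'$ and $\chi(\sigma_n)\to G(\hat y,\hat\lambda)-(\hat\lambda,\hat y)$. By starting with zeros and repeating terms, we may assume $\sigma_n\le n$. Since $\hat y\ge\psi$, (2.5) and (2.6) give
$$c\|y_n-\hat y\|_W^p\le(F_n-F+\sigma_n-\hat\lambda,\,y_n-\hat y)+C/n.$$
So $y_n\to\hat y$, and $\int\sigma_n(y_n-\psi)=(\sigma_n,y_n)+\chi(\sigma_n)$ has the stated limit. ∎

We shall use the following standard regularity result. Under (i), if $y\in W$ and $Ay\in L^\infty$, then $y$ is bounded in some $C^{1,\alpha}(\overline\Omega)$ in terms of $\|Ay\|_\infty$, and $y\in W^{2,q}(\Omega)$ for all $q<\infty$. The first part is [14, Theorem 1], after the usual $L^\infty$ bound. The second follows by difference quotients and the linear theory in [9, Chapter 9].

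For a convex continuous $\gamma:H\to\mathbf R$, let $\ell_\gamma(y)$ be the infimum of the Lipschitz constants of $\gamma$ on neighbourhoods of $y$. This function is finite and upper semicontinuous on $H$. It is therefore bounded on bounded subsets of $W$.

**Lemma 3.** *Assume (i), (ii) and (C), and let $\gamma$ be convex, continuous and bounded below. Then $\Phi(y)=\gamma(y)+G(y,Ay-F)$ attains its minimum on $K$. Every minimizer belongs to $H^2(\Omega)$ and satisfies*
$$\mathcal D(y)+\|Ay\|\le C\big(\|F\|+\ell_\gamma(y)+\mathcal M(y)\big),\tag{2.7}$$
*where $C$ depends only on $\Omega,a,\psi$.*

**Proof.** The map $S_n$ takes weak\* convergent sequences in $L^\infty$ to strongly convergent sequences in $W$. Hence
$$\Phi_n(\sigma)=\gamma(S_n\sigma)+\int_\Omega\sigma(S_n\sigma-\psi)$$
has a minimizer $\sigma_n$ on $\{0\le\sigma\le n\}$. Put $y_n=S_n\sigma_n$. We first estimate $\sigma=\sigma_n$ and $y=y_n$ for fixed $n$.

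Let $d=y-\psi\ge0$, $P=D_\xi a(x,\nabla y)$, and
$$Lz=-\operatorname{div}(P\nabla z)-n\theta_n\beta'(nd)\,z.$$
The zero order coefficient of $L$ is bounded and nonnegative. For $t>0$, let $\rho\in H_0^1(\Omega)$ solve $\rho+tL\rho=\sigma$. By the maximum principle, $0\le\rho\le n$. Also $\rho\to\sigma$ in $H$ as $t\to0$.

The functions $\sigma^s=\sigma+s(\rho-\sigma)$, $0<s<1$, are admissible. Their states $y^s$ tend to $y$ in $C^1(\overline\Omega)$ as $s\to0$, by the $C^{1,\alpha}$ bound. The quotients $(y^s-y)/s$ solve linear equations with right-hand side $\rho-\sigma=-tL\rho$, and the coefficients tend uniformly to those of $L$. So these quotients tend to $-t\rho$ in $H_0^1$. Minimality of $\sigma$ now gives
$$(\sigma,\rho)+(L\rho,d)\le\ell_\gamma(y)\|\rho\|.\tag{2.8}$$

The function $d$ need not vanish on $\partial\Omega$, so we test with $d_k=\min(d,k\rho)\in H_0^1$:
$$(L\rho,d_k)\ge\int_{\{d<k\rho\}}P\nabla\rho\cdot\nabla d.$$
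On $\{\rho=0\}$ we have $\nabla\rho=0$ and $L\rho=\sigma/t\ge0$ almost everywhere. Letting $k\to\infty$ and using $P^T\nabla d=b(x,\nabla y)-a(x,\nabla y)$, we obtain
$$(L\rho,d)\ge\int_\Omega\nabla\rho\cdot P^T\nabla d=(\rho,Ey-Ay).$$
Insert this in (2.8) and let $t\to0$. With $r=F_n+\mu=Ay-\sigma$, the result is
$$(Ay-r,\,Ey-r)\le\ell_\gamma(y)\,\|Ay-r\|.\tag{2.9}$$
Lemma 1 then gives
$$\mathcal D^2\le C(\|r\|+\ell_\gamma)(\mathcal D+\mathcal M+\|r\|)+C\mathcal M^2.$$
Since $\|r\|\le2\|F_n\|+\|A\psi\|$ and $\mathcal M\ge|\Omega|$, estimate (2.7) holds for $y_n$, with $F_n$ in place of $F$.

We now let $n\to\infty$. The infimum of $\Phi$ is finite, because $G$ vanishes at the solution of the variational inequality. By Lemma 2, $\limsup\Phi_n(\sigma_n)\le\inf\Phi$. Since $\psi^+\in K$, (2.6) gives
$$(Ay_n-F_n,\,y_n-\psi^+)\le G(y_n,Ay_n-F_n)\le\Phi_n(\sigma_n)-\gamma(y_n)+C/n.\tag{2.10}$$
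Thus $y_n$ is bounded in $W$. It follows that $\ell_\gamma(y_n)$, $\mathcal D(y_n)$ and $\|Ay_n\|$ are bounded.

The embedding $H\subset W'$ is compact, so a subsequence of $y_n$ converges to some $y$ strongly in $W$ and weakly in $H^2$. By (2.10), $\Phi(y)\le\inf\Phi$. Estimate (2.7) passes to the limit, since its left side is lower semicontinuous and its right side is upper semicontinuous along this subsequence.

We have found one minimizer satisfying (2.7). For an arbitrary minimizer $y^*$ we use the adapted penalty of [2], replacing $\gamma$ by $\gamma+\frac12\|\cdot-y^*\|^2$. The new problem has $y^*$ as its only minimizer, and $\ell_\gamma(y^*)$ is unchanged. ∎

**Proof of Theorem 1.** Let $\varepsilon\le\varepsilon_0$. Pairs admissible in (1.1) are admissible in (1.4) with $G=0$, so $\inf(1.4)\le\inf(1.1)<\infty$.

Consider a triple of cost at most $\inf(1.1)+1$. By (iii), $\|u\|_U\le C$ and $G(y,\lambda)\le C\varepsilon$. The first inequality in (2.10), with load $Bu+f$, then gives $\|y\|_W\le C$. If in addition $y$ minimizes $\Phi$ for $F=Bu+f$ and $\gamma=\varepsilon g$, Lemma 3 gives (2.1). These constants do not depend on $\varepsilon$.

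In a minimizing sequence for (1.4), replace each state by such a minimizer of $\Phi$. The new sequence is still minimizing and satisfies (2.1). Along a subsequence, $u$ converges weakly in $U$, $\lambda$ converges weakly in $H$ and strongly in $W'$, and $y$ converges strongly in $W$. By lower semicontinuity, the limit solves (1.4).

The state of any solution of (1.4) minimizes the corresponding $\Phi$. So every solution satisfies (2.1) and is admissible in (1.3). Hence the two problems have the same solutions.

The same compactness applies as $\varepsilon\to0$. Since $G(y_\varepsilon,\lambda_\varepsilon)\le C\varepsilon$, each limit point $(y,u)$ is admissible in (1.1). Along the corresponding subsequence,
$$g(y)+h(u)\le\liminf\,(g(y_\varepsilon)+h(u_\varepsilon))\le\limsup\,(g(y_\varepsilon)+h(u_\varepsilon))\le\inf(1.1).$$
This proves the remaining assertions. ∎

## 3. Necessity of the convexity condition for problem (1.3)

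In this section $a=a(\xi)$ and $\psi=0$. Subtracting a constant, we assume $a(0)=0$, so that $e(\xi)=a(\xi)\cdot\xi\ge c|\xi|^p$. We call $a$ isotropic if $a(\xi)=\alpha(|\xi|)\xi$. As controls we take downward loads:
$$U=H,\qquad B=I,\qquad h(u)=\tfrac12\|u\|^2\ \text{ if }u\le0,\qquad h(u)=+\infty\ \text{ otherwise}.\tag{3.1}$$

**Theorem 2.** *Let $a=a(\xi)$ and $\psi=0$ satisfy (i) and (ii), but not (C). Suppose that $N\le2$, or $a$ is isotropic, or $e$ is convex. Then there are a smooth bounded domain $\Omega$ and a constant $f$ with the following property. For each $\varepsilon>0$ there is $y_d\in L^\infty(\Omega)$ such that (1.3), with (3.1) and $g(y)=\frac12\|y-y_d\|^2$, has no solution.*

*One may take for $\Omega$ any interval if $N=1$, any ball if $a$ is isotropic, and any smooth bounded domain if $e$ is convex.*

**Proof.** Suppose that we have a constant $f$, a Lipschitz function $y_0\in K$, and a bounded field $Z$ with $\operatorname{div}Z\in L^\infty$, such that
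$$Ay_0\ge f,\qquad Ay_0\notin H,\tag{3.2}$$
$$e(\xi)\ge e(\nabla y_0)+Z\cdot(\xi-\nabla y_0)\quad\forall\xi\in\mathbf R^N,\ \text{a.e. in }\Omega.\tag{3.3}$$
Choose $y_d=y_0-(\operatorname{div}Z+f)/\varepsilon$, and let $J(y,u)$ be the cost in (1.4). When this cost is finite, $u\le0\le y$, and so
$$G(y,\lambda)=\int_\Omega e(\nabla y)-(f+u,y)\ge\int_\Omega e(\nabla y)-(f,y).$$
Expand $g$ about $y_0$ and use (3.3). The linear terms cancel, leaving
$$J(y,u)\ge J(y_0,0)+\tfrac12\|y-y_0\|^2+\tfrac12\|u\|^2.$$
Thus $(y_0,0)$ is the only solution of (1.4). By Lemma 2 with $F_n=f$, together with (2.6), problem (1.3) has the same infimum. By (3.2), this infimum is not attained. It remains to construct $f$, $y_0$ and $Z$.

*Case 1: $e$ is convex.* There are $\xi_0$ and a unit vector $\eta$ with $D^2e(\xi_0)\eta\cdot\eta=0$. Fix $x_0\in\Omega$ and put $s=\eta\cdot(x-x_0)$. Choose nonnegative $\chi,\zeta\in C_c^\infty(\Omega)$ such that $\chi=1$ near $x_0$, $\nabla\zeta=\xi_0$ on $\operatorname{supp}\chi$, and $\zeta\ge\chi|s|^{3/2}$. Set
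$$y_0=\zeta-\chi|s|^{3/2},\qquad Z=\nabla e(\nabla y_0).$$
Convexity gives (3.3). We have
$$D^2y_0=-\tfrac34\chi|s|^{-1/2}\,\eta\otimes\eta+O(1).$$
On $\operatorname{supp}\chi$ we have $|\nabla y_0-\xi_0|\le C|s|^{1/2}$, hence $D^2e(\nabla y_0)\eta\cdot\eta=O(|s|^{1/2})$. So $\operatorname{div}Z$ is bounded. On the other hand,
$$Ay_0=\tfrac34\chi|s|^{-1/2}\,Da(\nabla y_0)\eta\cdot\eta+O(1)$$
is bounded below and is not square integrable. Thus (3.2) holds for a sufficiently negative $f$.

*Case 2: $e$ is not convex.* We use an explicit minimizer built from the conjugate function, as in Cellina [8]. Let $e^*(z)=\max_\xi(z\cdot\xi-e(\xi))$, and recall that $\partial e^*(z)$ is the convex hull of the maximizers.

Some $z_0$ has two distinct maximizers $\xi_1,\xi_2$. Indeed, suppose that maximizers are always unique. Given $\xi$, choose $z\in\partial e^{**}(\xi)$. Then $\xi\in\partial e^*(z)$ is the maximizer for $z$, so $e(\xi)=e^{**}(\xi)$. This would make $e$ convex.

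We claim that $\nabla e^*$ is not in $H^1_{\rm loc}$. By monotonicity, for unit vectors $\theta$ and wherever the gradients exist,
$$|\nabla e^*(z_0+r\theta)-\nabla e^*(z_0-r\theta)|\ge(\xi_1-\xi_2)\cdot\theta.$$

- If $N=1$, this is a jump.
- If $N=2$, membership in $H^1$ would give $\int_{|z-z_0|=r}|D^2e^*|^2\ge c/r$ for almost all small $r$, and $1/r$ is not integrable.
- If $a$ is isotropic, $e^*$ is radial. Also $z_0\ne0$, because $e>0$ away from the origin. So the radial derivative of $e^*$ jumps across a sphere.

Next, $e^*$ is smooth with nonzero gradient for large $|z|$. Every maximizer satisfies $\nabla e(\xi)=z$, so it is large. Let $\xi\neq\xi'$ be two large points. On the segment joining them, $D^2e\ge c_0I$ outside the ball of radius $R$, and $D^2e$ is bounded inside that ball. If the segment meets the ball, it is long. In either case $(\nabla e(\xi)-\nabla e(\xi'))\cdot(\xi-\xi')>0$. So the maximizer is unique, and it depends smoothly on $z$ by the inverse function theorem.

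For large $\kappa$, therefore, $\Omega=\{x;\ e^*(-x)<\kappa\}$ is a smooth bounded convex domain containing $-z_0$. Put
$$y_0(x)=\kappa-e^*(-x),\qquad Z(x)=-x,\qquad f=0.$$
For almost every $x$, $\nabla y_0(x)$ is the maximizer for $Z(x)$, which is (3.3). The function $y_0$ is concave, so $Ay_0\ge0$, as one sees by mollification. If $Ay_0$ belonged to $H$, difference quotients would give $y_0\in H^2_{\rm loc}(\Omega)$, contrary to the claim. Hence (3.2) holds.

Finally, the substitution $y_0(x)\mapsto r\,y_0((x-x_1)/r)$, $Z(x)\mapsto Z((x-x_1)/r)$ transfers the construction to any homothetic copy of $\Omega$. ∎

Theorems 1 and 2 together give the following characterization.

**Corollary.** *Let $a=a(\xi)$ and $\psi=0$ satisfy (i) and (ii), and suppose that $N\le2$ or $a$ is isotropic. Problem (1.3) is solvable for all smooth bounded domains, all data satisfying (iii) and (iv), and all $\varepsilon>0$, if and only if $a(\xi)\cdot\xi$ has a positive definite Hessian everywhere.*

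## 4. Examples

**Example 1.** The nonlinear string of [3] has $a(t)=t+t^3$ and a constant obstacle. Here $e(t)=t^2+t^4$ satisfies (C), so Theorem 1 justifies the approximation in this case.

Now let the obstacle have slope $\zeta$, with the string attached to it at both ends. Subtracting the obstacle from $y$, we obtain $\psi=0$ and the law $a_\zeta(t)=a(t+\zeta)-a(\zeta)$. Then
$$e_\zeta''(t)=12t^2+18\zeta t+6\zeta^2+2,\qquad\min_te_\zeta''(t)=2-\tfrac34\zeta^2.$$
So (1.3) is solvable for all data and all $\varepsilon$ if and only if
$$|\zeta|<\sqrt{8/3}.$$

More generally, let $N\le2$, and let $a=a(\xi)$ satisfy (i) and (ii) with $\psi=0$. For $e_\zeta(\xi)=(a(\xi+\zeta)-a(\zeta))\cdot\xi$ we have
$$D^2e_\zeta(\xi-\zeta)=D^2e(\xi)-\sum_k\zeta_kD^2a_k(\xi).$$
Hypotheses (i) and (ii) persist for each $\zeta$, with new constants. The right side is positive definite for all $\xi$ and $\zeta$ only if $D^2a\equiv0$. In this class, therefore, *solvability for all slopes, domains, data and $\varepsilon$ holds exactly for linear operators.*

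**Example 2.** With a $C^1$ law, which [3] allows, one set of data defeats every $\varepsilon$. Take $\Omega=\,]0,1[$, $p=2$, $\psi=f=0$, the controls (3.1), and $g(y)=\exp(-\int y)$. Choose $a\in C^1(\mathbf R)$ with $\frac12\le a'\le2$ and
$$a(t)=t+3t^3\sin(1/t)\quad\text{near }0.$$
The hypotheses of [3, Theorem 1] hold. In particular, the resolvent of $A$ preserves nonnegativity.

Since $e''(t)=2-3\sin(1/t)+O(t)$, the function $e$ is not convex on any neighbourhood of $0$. It follows that $(e^*)'$ has jumps arbitrarily near $0$. Otherwise it would be continuous near $0$ and change sign there, because $z^2/8\le e^*(z)\le z^2/2$. Its values would then cover a neighbourhood of $0$ on which $e=e^{**}$.

For $w>0$, let $x_w\in\,]0,1[$ be the unique point with $e^*(wx_w)=e^*(w(x_w-1))$. Set
$$y_w(x)=w^{-1}\big[e^*(wx_w)-e^*(w(x_w-x))\big].$$
This concave function belongs to $K$ and satisfies (3.3) with $Z=w(x_w-x)$. For almost every $x$, equality in (3.3) holds only at $\xi=y_w'(x)$. So $y_w$ is the unique minimizer of $\int e(y')-w\int y$ on $W$. Its derivative has jumps, so $Ay_w$ contains Dirac masses.

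The continuous function $w\mapsto w\exp(\int y_w)$ tends to $0$ as $w\to0$ and to $\infty$ as $w\to\infty$. Given $\varepsilon$, choose $w$ at which it equals $\varepsilon$. By convexity,
$$\varepsilon g(y)\ge\varepsilon g(y_w)-w\int(y-y_w).$$
As in Theorem 2, $(y_w,0)$ is then the only solution of (1.4). Lemma 2 requires no smoothness of $a$ here, so (1.3) has the same infimum. Hence (1.3) has no solution for any $\varepsilon>0$.

**Example 3.** For a general convex constraint, even linearity and self-adjointness of $A$ do not make (1.2) solvable.

We begin in $\mathbf R^3=\mathbf R\times\mathbf R^2$. Let $m\ge2$, and take unit vectors $d,d'\in\mathbf R^2$ with $d\cdot d'=1/m$. Define
$$T=\operatorname{conv}\{(1,\pm m^{-2}d),\,(-1,\pm m^{-2}d')\},\qquad A_0=\operatorname{diag}(1,2m^4,2m^4),\qquad F_0=(0,d').$$
For $\kappa\ge4$, we minimize over $z\in T$ the function
$$\Psi(z)=-\kappa z_1+\max_{Y\in T}\,(F_0-A_0z)\cdot(Y-z).$$
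Consider the following two points of $T$:
$$z^*=\Big(1,\frac{d}{2m^3}\Big),\qquad Y^*=\Big(-1,\frac{(2m^2-1)d'}{2m^4}\Big).$$
The vector $v^*=F_0-A_0z^*=(-1,\,d'-md)$ has length $m$. Checking the four vertices shows that it is an outer normal to $T$ at $Y^*$. So the strictly convex function
$$Q(z)=-\kappa z_1+(F_0-A_0z)\cdot(Y^*-z)$$
satisfies $Q\le\Psi$, with equality at $z^*$. Moreover,
$$-\nabla Q(z^*)=(\kappa-3,\ 2m^2d'-2md)$$
is an outer normal to $T$ at $z^*$. Indeed, its scalar product with the first two vertices is $\kappa-3$, and with the other two it is at most $5-\kappa$. Hence $z^*$ is the unique minimizer of $\Psi$.

Now replace $H$ by the Hilbert sum of copies of $\mathbf R^3$ indexed by $n\ge1$. In the $n$th copy take $m=2^n$ and
$$A_n=nA_0,\qquad K_n=n^{-1}2^{-n}T,\qquad f_n=2^{-n}F_0.$$
Let $A=\bigoplus A_n$, and let $\varphi$ be the indicator function of the compact convex set $K=\prod K_n$. Put
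$$g(y)=-\sum_nn2^{-n}y_{n,1},$$
truncated from below at its minimum on $K$. Take $U=\mathbf R$, $B=0$ and $h(u)=u^2$.

The operator $A$ is positive and self-adjoint, with compact inverse. In each block its resolvent maps $(z_1,z')$ to $(\alpha z_1,\alpha'z')$, with $0<\alpha'\le\alpha\le1$. This map preserves $T$, which contains $0$ and is symmetric under $z'\mapsto-z'$. So all the hypotheses of [3, Theorem 1] hold.

Problem (1.2) separates into blocks. After the scaling $y_n=n^{-1}2^{-n}z$, the $n$th block is a positive multiple of $\Psi$ with $\kappa=\varepsilon n$. A solution must minimize every block, since a change in one block keeps $y$ in the domain of $A$. It would therefore have $|v_n|=2^{-n}m=1$ for all $n\ge4/\varepsilon$, which is impossible for $v\in H$. Thus (1.2) has no solution for any $\varepsilon>0$.

**Remark 1.** Necessity of (C) is left open for anisotropic laws with nonconvex $e$ when $N\ge3$, and we have not studied it for general $a(x,\xi)$ and $\psi$. In Theorem 2 the target $y_d$ depends on $\varepsilon$, whereas in Examples 2 and 3 the data are fixed. The clamped beam of [3] lies outside our results, because the proof of Lemma 3 uses the maximum principle.
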